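# A Square-Root Law for Optimal Kernel Learning in Gaussian Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal kernel learning builds a Gaussian process (GP) surrogate from a convex combination of low-dimensional Gaussian kernels, with weights that minimize a regularized least-squares loss. The combination is meant to approximate the covariance of the response. We ask what it approximates when the response really is a GP. We prove that its spectral density is, up to constant factors, the *square root* of the true one at all frequencies that the design resolves. This holds almost surely, on scattered designs in the unit cube, for Matérn-type terms of interaction order $q$ and smoothness $q/2<\nu<q/2+1$. It can fail on either side of this range, and for periodic inputs it holds for all $\nu>q/2$. With a suitable design and a small nugget, the predictor still attains the optimal rate $n^{-\nu/q}$. The predictive variance, however, exceeds the mean squared error by a factor of order $n^{\nu/q-1/2}$. A correction that needs no tuning restores the right order.

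*Keywords:* Additive Gaussian Process Model, General Equivalence Theorem, Multiple Kernel Learning, Uncertainty Quantification.

## 1 Introduction

A Gaussian process (GP) surrogate of a computer experiment returns a prediction and a variance, and both depend on the covariance kernel. For experiments with many inputs, Kang and Xu (2025) learn this kernel as a convex combination of Gaussian kernels, each acting on a few inputs at one length scale. They present the combination as an approximation of the covariance function, and its weights as shares of the process variance. Their criterion, however, has no log-determinant and is not a likelihood. This raises a basic question. If the response is a GP, which kernel is learned, and can the resulting predictive variance be trusted?

### 1.1 Related Literature

The relevant work falls into three groups.

The first group studies multiple kernel learning. Micchelli and Pontil (2005) characterized the optimal combination. Ying and Zhou (2007) and Koltchinskii and Yuan (2010) bounded prediction errors for noisy data. Bach (2008) proved consistency for a fixed finite family of kernels, where each weight is proportional to the norm of a fitted component. Square roots arise in the same way in the allocation rule of Neyman (1934), in multi-task feature learning (Argyriou et al., 2008), and in sparse spectral estimation (Stoica et al., 2011).

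These results suggest a heuristic. If every Fourier coefficient $\tilde f(\omega)$ were observed and every spectrum $S$ were allowed, we would minimize $\sum|\tilde f|^2/S$ subject to $\sum S=1$. The solution is $S\propto|\tilde f|$, whereas the likelihood gives $S\propto|\tilde f|^2$. This is not a proof for Gaussian kernels, whose spectra all overlap and whose matrices on scattered designs do not commute. Indeed, Section 6.2 shows that the heuristic can be wrong.

The second group studies the estimation of smoothness. The closest work is that of Chen et al. (2021), who treat a one-parameter Matérn-like family on lattices in the $q$-dimensional torus. They show that maximum likelihood recovers the Sobolev order $\nu+q/2$ of the covariance, while the kernel flow criterion converges to $\nu/2$. Karvonen (2023) and Korte-Stapff et al. (2024) treat maximum likelihood on quasi-uniform designs. Our criterion is different, and it ranges over an infinite-dimensional family. The order that it selects is $\nu/2+q/4$.

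The third group studies a fixed, misspecified kernel. Smooth kernels can interpolate rough functions at the optimal rate (Narcowich et al., 2006), and Karvonen et al. (2020) analyze the predictive variance when only its scale is estimated. Karvonen and Oates (2026) argue against the Gaussian kernel and note that their results do not cover kernel learning.

### 1.2 Our Contribution

We determine the learned spectrum up to constant factors, and from it the exact orders of the prediction error and the predictive variance. We know of no earlier result of this kind for learned Gaussian mixtures. The analysis covers interactions, geometric grids of scales, scattered designs, the boundary of the cube, and a nugget.

The main tool is the certificate of optimality given by the General Equivalence Theorem. We view it as a signed measure, then shrink it and blur it. The new measure is still nearly feasible, but narrow kernels barely see it. Comparing the two measures bounds the weight of those kernels.

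Section 2 reviews the method, and Section 3 states the assumptions. Section 4 gives the square-root law, and Section 5 treats the predictive variance. Section 6 contains examples, and Section 7 concludes. All proofs are in the Supplementary Material.

## 2 Review of Optimal Kernel Learning

### 2.1 The additive GP model

Let $\Omega=[0,1]^p$. Fix a family $\mathcal U$ of nonempty subsets of $\{1,\dots,p\}$, called *terms*, and put $q=\max_{u\in\mathcal U}|u|$. The basic kernels are
$$G_{u,\theta}(x,x')=\exp(-\theta|x_u-x'_u|^2),\qquad u\in\mathcal U,\ \theta\in\Theta,$$
with $G_{u,\infty}(x,x')=1\{x_u=x'_u\}$. Here $\Theta$ is a closed subset of $[\theta_0,\infty]$ that meets $[t,Bt]$ for every $t\ge\theta_0$, for fixed $\theta_0>0$ and $B\ge1$. The grid $\{1,3,5,7,9\}\times10^b$ of Kang and Xu, continued upward, is an example.

We observe $y_i=f(x_i)$, $i=1,\dots,n$, without noise. The projections $x_{1,u},\dots,x_{n,u}$ are assumed distinct for each term $u$, so every basic kernel matrix is positive definite. For a probability measure $\xi$ on the basic kernels, let $\mathbf K_\xi$ be the matrix of the mixture. Given a nugget $\eta\ge0$, let $\hat\xi$ be any finitely supported minimizer of
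$$\mathbf y^\top(\mathbf K_\xi+\eta\mathbf I)^{-1}\mathbf y. \tag{1}$$
One exists by compactness and Carathéodory's theorem. For $\eta>0$, (1) is the loss $Q_\eta$ of Kang and Xu divided by $\eta$.

Write $\hat K=\sum_u\hat K_u$ for the learned kernel, $\hat{\mathbf K}$ for its matrix, and $\mathbf k(x)=(\hat K(x,x_i))_i$. In dimension $d=|u|$, the kernel $G_{u,\theta}$ has spectral density $\Phi_\theta(\omega)=(4\pi\theta)^{-d/2}e^{-|\omega|^2/(4\theta)}$. The learned spectral density of term $u$ is
$$\hat S_u(\omega)=\sum_{\theta<\infty}\hat\xi(u,\theta)\,\Phi_\theta(\omega).$$
The GP predictor and the normalized variance are
$$\hat f(x)=\mathbf k(x)^\top(\hat{\mathbf K}+\eta\mathbf I)^{-1}\mathbf y,\qquad v(x)=1-\mathbf k(x)^\top(\hat{\mathbf K}+\eta\mathbf I)^{-1}\mathbf k(x).$$
The predictive variance is $\hat\sigma^2(x)=\hat\tau^2v(x)$, where $\hat\tau^2=n^{-1}\mathbf y^\top(\hat{\mathbf K}+\eta\mathbf I)^{-1}\mathbf y$ is the usual scale estimate.

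### 2.2 General Equivalence Theorem

For a finite signed measure $b$ on $\Omega$, write
$$\langle b,g\rangle=\int g\,db,\qquad (G*b)(x)=\int G(x,x')\,db(x'),\qquad \|b\|_G^2=\langle b,G*b\rangle .$$
Put $\boldsymbol\alpha=(\hat{\mathbf K}+\eta\mathbf I)^{-1}\mathbf y$ and $\rho^2=\boldsymbol\alpha^\top\hat{\mathbf K}\boldsymbol\alpha$. Define $a=\sum_ia_i\delta_{x_i}$ with $a_i=\alpha_i/\rho$, taking $a=0$ if $\mathbf y=0$. Set
$$|a|^2=\sum_ia_i^2,\qquad \mu=\rho\,\hat\xi,\qquad \zeta=\eta\rho|a|^2 .$$
The General Equivalence Theorem (Kang and Xu, 2025, Theorem 1) states that
$$\|a\|_G\le1\ \text{ for every basic kernel }G,\quad\text{with equality if }\mu(G)>0. \tag{2}$$
This is the first-order condition for (1), so it also holds for $\eta=0$. Taking $\theta=\infty$ gives $|a|\le1$. Directly from the definitions,
$$\hat f=\sum_G\mu(G)\,G*a,\qquad y_i-\hat f(x_i)=\eta\rho a_i,\qquad \langle a,f\rangle=\rho+\zeta,\qquad n\hat\tau^2=\rho(\rho+\zeta). \tag{3}$$

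## 3 The Response and the Design

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$. The notation $\asymp$ means equality up to positive constant factors. Constants may depend on $p$, $\mathcal U$, $\Theta$, the numbers $m$ and $A$ below, the law of $f$, and the sample path. They never depend on $n$, $h$, $\eta$ or the design.

### 3.1 Matérn-type terms

The response is
$$f(x)=\sum_{u\in\mathcal U}Z_u(x_u). \tag{4}$$
The $Z_u$ are independent, centered, stationary GPs with continuous paths and spectral densities
$$S_u(\omega)\le C(1+|\omega|)^{-2\nu-|u|}.$$
Inactive terms, with $S_u=0$, are allowed. A term is *leading* if $|u|=q$ and $S_u(\omega)\asymp(1+|\omega|)^{-2\nu-q}$, as for a Matérn process of smoothness $\nu$. We assume that a leading term exists, and we put $\kappa=\nu-q/2$.

### 3.2 Resolution of a design

Fix an integer $m\ge q/2+2$ and a constant $A\ge1$. Let $h=2^{-j}\le1$ be dyadic, and let $h_u$ be the largest dyadic number with $h_u^{|u|}\le h^q$. Partition $[0,1]^u$ into dyadic *cells* of side $h_u$. Let $\mathcal V_{u}$ consist of the functions of $x_u$ that are polynomials of degree less than $m$ in each variable on each cell. The space $\mathcal V_h=\sum_{u\in\mathcal U}\mathcal V_u$ has dimension of order $h^{-q}$.

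**Definition 1 (Resolution).** A design *resolves* $h$ if $A^{-1}\|\phi\|^2\le\|\phi\|_n^2\le A\|\phi\|^2$ for all $\phi\in\mathcal V_h$.

In design language, its information matrix for the linear model $\mathcal V_h$ is comparable to that of the uniform measure. Such a design has $n\ge h^{-q}$, and it also resolves every larger dyadic scale.

**Lemma 1.** *The following hold for $A$ large enough.*

1. *Independent uniform points resolve some $h\asymp(\log n/n)^{1/q}$, almost surely for large $n$.*
2. *Every dyadic $h$ is resolved by a design with $n\le Ah^{-q}$.*
3. *If $\mathcal U=\{\{1,\dots,p\}\}$, any quasi-uniform sequence of designs resolves some $h\asymp n^{-1/p}$ for large $n$.*

## 4 The Learned Kernel

### 4.1 An upper bound for deterministic responses

We measure the weight of the narrow kernels by
$$M_u(r)=\sum_\theta\mu(u,\theta)\min(1,r\sqrt\theta)^2,\qquad M(r)=\sum_uM_u(r).$$
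For a function $g$ on $[0,1]^u$ and $R\ge1$, let $N_R(g)=\max_{0\le k\le2m}R^{|u|/2-k}\|g\|_{H^k}$, where $H^k$ is the Sobolev space on $[0,1]^u$.

**Definition 2 (Regular response).** Let $0<\kappa\le1$. A function $f$ is *$(\kappa,L)$-regular* if $f=\sum_{u\in\mathcal U}\sum_{l\ge0}f_{u,l}(x_u)$ with
$$\sum_{u,l}\min(1,2^lr)\,N_{2^l}(f_{u,l})\le Lr^\kappa\qquad\text{for }0<r\le1 .$$

**Proposition 1.** *Let $f$ be $(\kappa,L)$-regular. Suppose that the design resolves $h$ and that $\eta\le Anh^{\kappa+q}$. Then*
$$\rho\le CL,\qquad \zeta\le CLh^\kappa,\qquad \|f-\hat f\|\le CLh^{\kappa+q/2},\qquad M(r)\le CLr^\kappa\ \text{ for }r\ge h,$$
*where $C$ depends on $f$ only through $\kappa$.*

### 4.2 The square-root law

For a GP response, the bound on $M$ is attained in every leading term.

**Theorem 1 (Square-Root Law).** *Assume (4) with $q/2<\nu<q/2+1$. For almost every path there is $h_0>0$ with the following property. If the design resolves $h\le h_0$ and $0\le\eta\le Anh^{\nu+q/2}$, then for every leading term $u$:*

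1. *$\hat S_u(\omega)\asymp\sqrt{S_u(\omega)}$ for $|\omega|\le1/h$;*
2. *$\hat K_u(0)-\hat K_u(z)\asymp|z|^{\nu-q/2}$ for lags $h\le|z|\le1$;*
3. *$\|f-\hat f\|\le Ch^\nu$ and $\hat\tau^2\asymp1/n$.*

The ratio $\hat S_u/S_u$ thus varies by a factor of order $h^{-\nu-q/2}$ over the resolved frequencies, and no rescaling of $\hat K$ can remove this. Although each $G_{u,\theta}$ with $\theta<\infty$ is analytic, the mixture behaves like a Matérn kernel of smoothness $(\nu-q/2)/2$.

The condition $\nu>q/2$ is necessary for part 1. Otherwise $\sqrt{S_u}$ is not integrable, whereas $\int\hat S_u\le1$. Section 6.2 shows that an upper limit on $\nu$ is also needed.

## 5 The Predictive Variance

The effect on the variance is already visible in finite samples. With $\hat K$ held fixed, let $\hat y_i$ be the leave-one-out prediction of $y_i$. Let $v_i$ be its normalized variance, including the nugget.

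**Proposition 2.** *For any $\mathbf y\ne0$,*
$$\frac1n\sum_{i=1}^n\frac{(y_i-\hat y_i)^2}{\hat\tau^2v_i^2}\le1 .$$

Under a correct GP model, $(y_i-\hat y_i)^2$ would have size $\hat\tau^2v_i$. The extra power of $v_i$ suggests the corrected variance
$$\check\sigma^2(x)=\hat\tau^2\,v(x)\,\{v(x)+\eta\}.$$

To assess it out of sample, consider a sequence of designs with increasing sizes $n$, independent of $f$. Suppose that they resolve scales $h\to0$, in one of two regimes.

- **(I) Interpolation regime:** $n\le Ah^{-q}$ and $0\le\eta\le Anh^{\nu+q/2}$.
- **(II) Nugget regime:** $A^{-1}\le\eta/(nh^{\nu+q/2})\le A$, and the designs also resolve scales $h'=o(h)$.

By Lemma 1, regime (II) includes independent uniform designs with any fixed $\eta>0$.

**Theorem 2 (Error and Variance).** *Assume (4) with $q/2<\nu<q/2+1$. In either regime, almost surely for large $n$:*

1. *$\|f-\hat f\|\asymp h^\nu$. In regime (I) this is of order $n^{-\nu/q}$, and no predictor based on $\mathbf y$ has an error of smaller order.*
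2. *The GP variance satisfies*
$$\frac{\|f-\hat f\|^2}{\int_\Omega\hat\sigma^2}\asymp n^{1/2-\nu/q}+\eta .$$
3. *The corrected variance satisfies $\int_\Omega\check\sigma^2\asymp\|f-\hat f\|^2$.*

*If moreover $\eta\to0$, then for every $t>0$ the volume of $\{x:|f(x)-\hat f(x)|\le t\hat\sigma(x)\}$ tends to one almost surely.*

With a vanishing nugget, therefore, intervals of every nominal level have limiting average coverage one. The correction uses neither $\nu$ nor $q$.

## 6 Examples

### 6.1 Matérn responses

In regime (I), Theorems 1 and 2 give the following orders for every fixed $p$.

| $q$ | $\nu$ | True spectrum | Learned spectrum | $L^2$ error | GP variance / squared error |
|---|---|---|---|---|---|
| 1 | 1 | $\lvert\omega\rvert^{-3}$ | $\lvert\omega\rvert^{-3/2}$ | $n^{-1}$ | $n^{1/2}$ |
| 2 | 3/2 | $\lvert\omega\rvert^{-5}$ | $\lvert\omega\rvert^{-5/2}$ | $n^{-3/4}$ | $n^{1/4}$ |
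| 4 | 5/2 | $\lvert\omega\rvert^{-9}$ | $\lvert\omega\rvert^{-9/2}$ | $n^{-5/8}$ | $n^{1/8}$ |

With a fixed nugget and a uniform random design, the error in the second row becomes $(\eta/n)^{3/5}$. The variance is then too large by a factor of order $1/\eta$.

### 6.2 A linear response

Even a linear function can produce a kernel as rough as the exponential kernel $e^{-|z|}$.

**Proposition 3.** *Let $u=\{1,\dots,p\}$, $\mathcal U=\{u\}$, $\Theta=[\theta_0,\infty]$ and $\eta=0$. Fix $t>p/2+1$, and let $f$ be close enough to $f_0(x)=x_1-1/2$ in $H^t(\Omega)$. For every design that resolves a small enough $h$,*
$$\hat S_u(\omega)\asymp(1+|\omega|)^{-p-1}\qquad\text{for }|\omega|\le1/h .$$
*Consequently, for $\nu>q/2+1$, part 1 of Theorem 1 fails with positive probability.*

### 6.3 Periodic inputs

The failure in Proposition 3 is caused by the boundary. Let $\Omega$ now be the torus, and replace each basic kernel by its periodization, rescaled to unit variance. Let the $Z_u$ be periodic, with spectra $S_u$ on $2\pi\mathbb Z^u$ as in Section 3.1.

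**Theorem 3.** *On the torus, with $m\ge\nu+2$, parts 1 and 3 of Theorem 1 and all of Theorem 2 hold for every $\nu>q/2$.*

## 7 Conclusion

In the settings above, optimal kernel learning does not estimate the covariance. It estimates the square root of the spectrum, up to constants. This can be enough for rate-optimal prediction, but it inflates the GP variance by an amount whose order we have determined and corrected.

The constants depend on $p$ and on the path, so $\check\sigma^2$ has the right order but need not give nominal coverage. We analyzed the exact minimizer for noise-free data and an unbounded grid, without thresholding or stage-wise search. The endpoint $\nu=q/2+1$ on the cube, and the shape of the learned kernel for $\nu\le q/2$, are not settled here.

---

# SUPPLEMENTARY MATERIAL

Throughout, $d=|u|$ and $R_\theta=\sqrt{\theta/\theta_0}\ge1$. We write $s=2$ for the exponent in $M_u$, because Theorem 3 uses larger values. Thus $m\ge q/2+s$.

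Let $\tilde b_u$ be the Fourier transform of the marginal of $b$ on the coordinates $u$. For $G=G_{u,\theta}$ with $\theta<\infty$, we have $\|b\|_G^2=\int\Phi_\theta|\tilde b_u|^2$.

We also use the functional ANOVA decomposition. A sum of square-integrable functions of the $x_u$, $u\in\mathcal U$, is an orthogonal sum of functions of $x_{u'}$, where $u'$ ranges over the subsets of the terms.

## S1 Two Auxiliary Lemmas

**Lemma S1.** *Let $R\ge1$.*

(a) *$\int_{|\omega|\le R}|\tilde a_u|^2\le CR^d$.*

(b) *For $g\in H^m([0,1]^u)$, both $|\langle a,g\rangle|$ and $\|g\|_\infty$ are at most $CR^{d/2}(\|g\|+R^{-m}\|g\|_{H^m})$.*

(c) *If $G=G_{u,\theta}$ with $\theta<\infty$, then $N_{R_\theta}(G*b)\le C\|b\|_G$.*

*Proof.* (a) Choose $\theta\in\Theta\cap[\theta_0R^2,B\theta_0R^2]$. Then $\Phi_\theta\ge cR^{-d}$ on $|\omega|\le R$, and (2) applies.

(b) Extend $g$ to $\mathbb R^d$ by an operator that is bounded on both $L^2$ and $H^m$ (Stein, 1970, Chapter VI). Summing (a) over dyadic shells and using $2m>d$ gives
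$$\int\frac{|\tilde a_u(\omega)|^2}{1+|\omega/R|^{2m}}\,d\omega\le CR^d .$$
Now apply Cauchy–Schwarz in the Fourier domain. The same argument applies to $\delta_x$ in place of $a$.

(c) The Fourier transform of $G*b$ is $(2\pi)^d\Phi_\theta\tilde b_u$. Hence
$$\|G*b\|_{H^k}^2\le C\sup_\omega\{(1+|\omega|)^{2k}\Phi_\theta(\omega)\}\,\|b\|_G^2\le CR_\theta^{2k-d}\|b\|_G^2 .\qquad\square$$

**Lemma S2.** (a) *Every $\phi\in\mathcal V_h$ satisfies $\|\phi\|_\infty\le Ch^{-q/2}\|\phi\|$.*

*Suppose now that the design resolves $h$.*

(b) *For $g\in H^{2m}([0,1]^u)$ and $R\ge1$ there is $\Pi g\in\mathcal V_u$, equal to zero if $h_uR>1$, such that*
$$\|g-\Pi g\|+\|g-\Pi g\|_n+h^{q/2}\|g-\Pi g\|_\infty\le Ch^{q/2}\min(1,hR)^sN_R(g).$$

(c) *If $|u|=q$, then $\sum_iG_{u,\theta}(x,x_i)\le Cn(\theta^{-q/2}+h^q)$ for all $x$ and $\theta$.*

*Proof.* (a) Define $h_{u'}$ for nonempty $u'\subset u$ as in Section 3.2. Then $h_{u'}\le h_u$, so the ANOVA component $\phi_{u'}$ is piecewise polynomial on cells of side $h_{u'}$. Therefore $\|\phi_{u'}\|_\infty\le Ch^{-q/2}\|\phi_{u'}\|\le Ch^{-q/2}\|\phi\|$. The constant component is at most $\|\phi\|$.

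(b) Definition 1, applied to the indicator of a cell $J$, shows that $J$ contains at most $An|J|$ projected design points. Also $|J|=h_u^d\asymp h^q$. It therefore suffices to prove
$$\Big(\sum_J\sup_J|g-\Pi g|^2\Big)^{1/2}\le C\min(1,hR)^sN_R(g).$$

If $h_uR\le1$, the Bramble–Hilbert lemma gives a polynomial on each cell with $\sup_J|g-\Pi g|^2\le Ch_u^{2m-d}|g|^2_{H^m(J)}$. The left side is then at most $C(h_uR)^{m-d/2}N_R(g)$. This suffices, since $m-d/2\ge s$ and $h_u\le h$.

If $h_uR>1$, take $\Pi g=0$ and divide the cells into cubes $J'$ of side comparable to $1/R$. The scaled Sobolev inequality gives
$$\sup_{J'}|g|^2\le C\big(R^d\|g\|^2_{L^2(J')}+R^{d-2m}|g|^2_{H^m(J')}\big).$$
Sum over $J'$, and note that $hR>1$.

(c) Each cell holds at most $Anh^q$ points. The suprema of $G_{u,\theta}(x,\cdot)$ over the cells sum to at most $C\{1+(h\sqrt\theta)^{-q}\}$. $\square$

## S2 Proofs and Derivations

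### S2.1 Proof of Lemma 1

Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of $\mathcal V_h$. By Lemma S2(a), $\sum_j\phi_j(x)^2\le Ch^{-q}\le C'N$ for all $x$.

For part 1 we follow Cohen et al. (2013). By the matrix Chernoff bound (Tropp, 2012), the empirical Gram matrix has its spectrum in $[1/2,3/2]$, except with probability at most $2N\exp(-cnh^q)$. This is summable if $h^q$ is a large multiple of $\log n/n$.

For part 2 we use Theorem 1.1 of Limonova and Temlyakov (2020). It states that if $\sum_j\phi_j^2\le Nt^2$, then some $n\le C_1t^2N$ points satisfy $C_2\|\phi\|^2\le\|\phi\|_n^2\le C_3t^2\|\phi\|^2$ on the span, with absolute constants. A small perturbation within the cells makes the projections distinct.

For part 3, let $h$ be a large multiple of the fill distance. Markov's inequality for polynomials gives $\sup_J|\phi|\le2\max_{x_i\in J}|\phi(x_i)|$ on each cell. Each cell holds a bounded number of points, and $nh^p\asymp1$. $\square$

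### S2.2 Proof of Proposition 1

By Lemma S1(b), the series for $f$ converges uniformly, and
$$\rho+\zeta=\langle a,f\rangle\le CL. \tag{S1}$$
Put $D=Lh^\kappa+M(h)+\zeta$.

*Step 1: The error is controlled by $D$.* Let $\hat f^\circ$ be the part of $\hat f$ with $\theta<\infty$, so that $\hat f^\circ=\hat f$ almost everywhere. Put $e=f-\hat f^\circ$.

Apply Lemma S2(b) to each $f_{u,l}$ with $R=2^l$. Apply it also to each $G*a$ with $R=R_\theta$, using Lemma S1(c) and (2). Summing, we obtain $\phi\in\mathcal V_h$ with
$$\|e-\phi\|+\|e-\phi\|_n\le Ch^{q/2}\{Lh^\kappa+M(h)\}.$$

Let $\mu_\infty\le M(h)$ be the mass of $\mu$ at $\theta=\infty$. By (3), $e(x_i)=(\mu_\infty+\eta\rho)a_i$. Since $|a|\le1$, $n\ge h^{-q}$ and $\eta\le Anh^{\kappa+q}$,
$$\|e\|_n\le h^{q/2}M(h)+(\eta\rho\zeta/n)^{1/2}\le h^{q/2}M(h)+Ch^{q/2}(Lh^\kappa\zeta)^{1/2}.$$
Definition 1 gives $\|\phi\|\le A^{1/2}(\|e\|_n+\|e-\phi\|_n)$. Therefore
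$$\|f-\hat f\|\le Ch^{q/2}D. \tag{S2}$$

*Step 2: A perturbed certificate.* Let $U$ have independent coordinates with a smooth density that is compactly supported in $(0,1)$ and symmetric about $1/2$. For $0<\epsilon\le1/2$ define
$$T_\epsilon g(x)=\mathrm E\,g\big((1-\epsilon)x+\epsilon U\big),\qquad \langle\gamma,g\rangle=\langle a,T_\epsilon g\rangle .$$
Because $\Omega$ is convex, $\gamma$ is an absolutely continuous signed measure on $\Omega$. Its marginals satisfy
$$\tilde\gamma_u(\omega)=\tilde a_u((1-\epsilon)\omega)\,\chi_u(\epsilon\omega),$$
where $\chi_u$ is the Fourier transform of the law of $U_u$. It decays rapidly and $|\chi_u|\le1$. We record three properties of $\gamma$.

First, change variables and use $\Phi_\theta(\omega/(1-\epsilon))\le\Phi_\theta(\omega)$. By (2),
$$\|\gamma\|_G\le(1-\epsilon)^{-d/2}\le1+C\epsilon. \tag{S3}$$

Second, Lemma S1(a) and the decay of $\chi_u$ give $\int|\tilde\gamma_u|^2\le C\epsilon^{-d}$. Since $\Phi_\theta\le C\theta^{-d/2}$, it follows that
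$$\|\gamma\|_G\le C(\epsilon\sqrt\theta)^{-d/2},\qquad |\langle\gamma,f-\hat f\rangle|\le C\epsilon^{-q/2}\|f-\hat f\|. \tag{S4}$$
For $\theta=\infty$ the first bound holds because $\gamma$ is absolutely continuous. The second follows from Cauchy–Schwarz, applied to each ANOVA component of $f-\hat f$.

Third, for $0\le t\le1/2$ the map $x_u\mapsto(1-t)x_u+tU_u$ sends $[0,1]^u$ into itself, with Jacobian at least $2^{-d}$. Differentiating in $t$ and using Minkowski's inequality gives
$$\|g-T_\epsilon g\|_{H^k}\le C\min\big(\|g\|_{H^k},\ \epsilon\|g\|_{H^{k+1}}\big).$$
By Lemma S1(b),
$$|\langle a-\gamma,g\rangle|\le C\min(1,\epsilon R)\,N_R(g),\qquad\text{and hence}\qquad|\langle a-\gamma,f\rangle|\le CL\epsilon^\kappa. \tag{S5}$$

*Step 3: The weight of the narrow kernels.* By (2), $\langle\gamma,G*a\rangle\le\|\gamma\|_G$. With (3), this yields
$$\zeta+\sum_G\mu(G)\,(1-\|\gamma\|_G)\le\langle a,f\rangle-\langle\gamma,\hat f\rangle=\langle a-\gamma,f\rangle+\langle\gamma,f-\hat f\rangle .$$
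By (S3) and (S4), for a large constant $C_0$,
$$1-\|\gamma\|_G\ge\tfrac12\,1\{\epsilon\sqrt\theta\ge C_0\}-C\epsilon .$$
Also $\epsilon\rho\le CL\epsilon^\kappa$, by (S1) and $\kappa\le1$. Insert (S2), (S4) and (S5), and put $r=\epsilon/C_0$. We obtain
$$\zeta+\mu\{r\sqrt\theta\ge1\}\le C\{Lr^\kappa+(h/r)^{q/2}D\}. \tag{S6}$$
This holds for $r\le1/(2C_0)$. For larger $r$ it follows from (S1).

*Step 4: Closing the estimate.* We have $M(r)=\int_0^1\mu\{rt^{-1/s}\sqrt\theta>1\}\,dt$. Apply (S6) at $rt^{-1/s}$ and integrate in $t$. Since $\kappa<s$,
$$\zeta+M(r)\le C\{Lr^\kappa+(h/r)^{q/2}D\}\qquad\text{for all }r>0. \tag{S7}$$
Take $r=\Lambda h$, where $\Lambda\ge1$ satisfies $C\Lambda^{-q/2}\le1/2$. As $M(h)\le M(\Lambda h)$, we get $D\le C'Lh^\kappa+D/2$. Hence $D\le2C'Lh^\kappa$, and the claims follow from (S1), (S2) and (S7). $\square$

### S2.3 Proof of Theorem 1

*Step 1: Two properties of the path.* Let $W$ be a centered stationary GP with spectral density $S$, and let $J$ be a fixed cube. By Plancherel's theorem,
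$$\mathrm E\|W\|^2_{L^2(J)}=|J|\int S,\qquad \operatorname{var}\|W\|^2_{L^2(J)}=2\iint_{J\times J}\operatorname{cov}(W(x),W(x'))^2\le C\int S^2. \tag{S8}$$

Split $Z_u=\sum_lf_{u,l}$ by restricting its spectral representation to $|\omega|<1$ for $l=0$, and to $2^{l-1}\le|\omega|<2^l$ for $l\ge1$. For a derivative of order $k$ of $f_{u,l}$, the mean in (S8) is at most $C2^{2l(k-\nu)}$. The variance is at most $C2^{4l(k-\nu)-ld}$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely
$$N_{2^l}(f_{u,l})\le C2^{-l(\nu-d/2)}\le C2^{-l\kappa}\qquad\text{for all }u,l.$$
The series then converges uniformly to the continuous version of $Z_u$. Since $\kappa<1$, the path is $(\kappa,L)$-regular for some finite $L$, and Proposition 1 applies.

Now fix a leading term $u$. Let $\Delta_r$ be the product, over $j\in u$, of the $m$-th forward differences with step $r$ in $x_j$. Every other term omits some $j\in u$, so $\Delta_rf=\Delta_rZ_u$. This process has spectral density
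$$S(\omega)=S_u(\omega)\prod_{j\in u}|e^{ir\omega_j}-1|^{2m}.$$
Integrating over the region where every $r\omega_j$ lies in $[1,2]$ gives $\int S\ge cr^{2\nu}$. The product is at most $C\min(1,r|\omega|)^{2mq}$, and $4mq>4\nu+q$. Hence $\int S^2\le Cr^{4\nu+q}$.

Put $\Omega_0=[0,1/2]^p$. By (S8), Chebyshev and Borel–Cantelli, there is almost surely an $r_0\in(0,1/(2m)]$ such that
$$\|\Delta_rf\|_{L^2(\Omega_0)}\ge cr^\nu\qquad\text{for all dyadic }r\le r_0 .$$
Neither property involves the design.

*Step 2: A lower bound on $M_u$.* Let $G=G_{u,\theta}$ with $\theta<\infty$. By Plancherel's theorem and (2),
$$\|\Delta_r(G*a)\|^2_{L^2(\Omega_0)}\le C\sup_\omega\{\Phi_\theta(\omega)\min(1,r|\omega|)^{2mq}\}\le C\theta^{-q/2}\min(1,r\sqrt\theta)^{2mq}.$$
This is at most $Cr^q\min(1,r\sqrt\theta)^{2s}$, because $2mq-q\ge2s$. The operator $\Delta_r$ annihilates the other terms of $\hat f$. Therefore
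$$cr^\nu\le Cr^{q/2}M_u(r)+C\|f-\hat f\|\qquad\text{for all dyadic }r\le r_0. \tag{S9}$$

Proposition 1 gives $\|f-\hat f\|\le Ch^\nu$. So $M_u(r)\ge cr^\kappa$ for dyadic $r\in[\Lambda h,r_0]$, where $\Lambda$ is a large constant. Such $r$ exist once $h_0$ is small. Moreover, $M_u(r)\le M_u(tr)\le t^sM_u(r)$ for $t\ge1$. Hence
$$M_u(r)\asymp r^\kappa\qquad\text{for }h\le r\le1. \tag{S10}$$
In particular $\rho\ge M_u(1)\ge c$, so $\rho\asymp1$. Part 3 now follows from (3) and (S1). Part 2 follows from (S10), since $1-e^{-\theta r^2}\asymp\min(1,r^2\theta)$.

*Step 3: Every scale carries weight.* Let $0<\delta<1$ and $h/\delta\le r\le1$. The kernels with $r\sqrt\theta<\delta$ contribute at most $\delta^sM(r/\delta)\le C\delta^{s-\kappa}r^\kappa$ to $M_u(r)$. Those with $r\sqrt\theta>1/\delta$ contribute at most $M(\delta r)\le C\delta^\kappa r^\kappa$. Fix $\delta$ so small that these two bounds sum to at most half the lower bound in (S10). Then
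$$\hat\xi\{(u,\theta):\ \delta\le r\sqrt\theta\le1/\delta\}\ge cr^\kappa\qquad\text{for }h/\delta\le r\le1. \tag{S11}$$

*Step 4: The spectrum.* Let $|\omega|\le1/h$, and put $r=\min(1,1/|\omega|)$. For all $\theta\ge\theta_0$,
$$\Phi_\theta(\omega)\le Cr^q\min(1,r\sqrt\theta)^s .$$
Hence $\hat S_u(\omega)\le Cr^qM_u(r)/\rho\le Cr^{q+\kappa}$.

For the reverse bound, apply (S11) at $\max(r,h/\delta)$, which is comparable to $r$ and is at most one if $h_0\le\delta$. On that band $\Phi_\theta(\omega)\ge cr^q$. Thus
$$\hat S_u(\omega)\asymp(1+|\omega|)^{-q-\kappa}=(1+|\omega|)^{-\nu-q/2}\asymp\sqrt{S_u(\omega)}.\qquad\square$$

### S2.4 Proof of Proposition 2

The formulas of Dubrule (1983) give $v_i=1/[(\hat{\mathbf K}+\eta\mathbf I)^{-1}]_{ii}$ and $y_i-\hat y_i=\alpha_iv_i$. By (2) and (3), $\sum_i\alpha_i^2=\rho^2|a|^2\le\rho^2\le n\hat\tau^2$. $\square$

### S2.5 Proof of Theorem 2

Theorem 1 applies in both regimes. Fix a leading term $u$. We use the variational formula
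$$v(x)=\min_{\mathbf w\in\mathbb R^n}\Big\{\sum_G\hat\xi(G)\Big\|\delta_x-\sum_iw_i\delta_{x_i}\Big\|_G^2+\eta|\mathbf w|^2\Big\}. \tag{S12}$$

*Step 1: An upper bound on $v$.* Apply the Riesz representation theorem in $(\mathcal V_h,\|\cdot\|_n)$, together with Lemma S2(a) and Definition 1. This gives $\mathbf w$ with $\sqrt n\,|\mathbf w|\le Ch^{-q/2}$ such that $b=\delta_x-\sum_iw_i\delta_{x_i}$ annihilates $\mathcal V_h$.

For $\theta<\infty$, put $g=G*b$. Lemmas S1(c) and S2(b) give
$$\|b\|_G^2=\langle b,g-\Pi g\rangle\le\|g-\Pi g\|_\infty+\sqrt n\,|\mathbf w|\,\|g-\Pi g\|_n\le C\min(1,h\sqrt\theta)^s\|b\|_G .$$
For $\theta=\infty$, we have $\|b\|_G\le1+|\mathbf w|\le C$. By (S12),
$$v(x)\le CM(h)/\rho+C\eta/(nh^q)\le Ch^\kappa\qquad\text{for all }x. \tag{S13}$$

*Step 2: A lower bound on $v$.* We claim that for each $\beta>0$ there is $c_\beta>0$ with
$$\operatorname{vol}\{x:\ v(x)<c_\beta h^\kappa\}<\beta. \tag{S14}$$
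By (S11) at $r=h/\delta$, the kernel $\hat K-\lambda\bar G$ is positive semidefinite, where $\lambda\ge ch^\kappa$ and $\bar G$ is a convex combination of kernels $G_{u,\theta}$ with $\theta\asymp h^{-2}$.

*Regime (I).* Let $F\subset\Omega$ have volume at least $\beta$, and put $t=\frac12\{\beta/(2n)\}^{1/q}$. Then $F$ contains $2n$ points whose $u$-projections are $t$-separated. Otherwise, fewer than $2n$ cylinders of volume at most $(2t)^q$ would cover $F$.

The matrix of $e^{-\theta|z|^2}$ on $t$-separated points in $\mathbb R^q$ has its smallest eigenvalue bounded below by a positive constant that depends only on $q$ and a lower bound for $t\sqrt\theta$ (Wendland, 2005, Chapter 12). Since $n\le Ah^{-q}$, the matrix of $\hat K$ on our $2n$ points is therefore at least $c'_\beta h^\kappa\mathbf I$.

Conditioning on $n$ observations subtracts a matrix of rank at most $n$ and leaves a positive semidefinite matrix. That matrix has $n$ eigenvalues of size at least $c'_\beta h^\kappa$, and its diagonal entries are values of $v$. So $v\ge c'_\beta h^\kappa/2$ at some point of $F$, which proves (S14).

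*Regime (II).* For $0<t\le\lambda$, formula (S12) shows that $v(x)$ is at least the corresponding variance for the kernel $t\bar G$. By Lemma S2(c),
$$v(x)\ge t-\frac{t^2}\eta\sum_i\bar G(x,x_i)^2\ge t-\frac{Ct^2nh^q}{\eta}\ge t(1-Cth^{-\kappa}).$$
Taking $t$ to be a small multiple of $h^\kappa$ proves (S14).

*Step 3: A lower bound on the error.*

*Regime (I).* Let $N=\lceil(2n)^{1/q}\rceil$. Let $\psi$ lie in the span of the functions $\prod_{j\in u}\sin(\pi k_jx_j)$, $1\le k_j\le N$, extended by zero. Then $\|\nabla\psi\|\le CN\|\psi\|$, so at least three quarters of the Fourier energy of $\psi$ lies in $|\omega|\le2CN$. Hence
$$\operatorname{var}\int_\Omega f\psi\ge cN^{-2\nu-q}\|\psi\|^2 .$$
The covariance operator of $f$ thus has $2n$ eigenvalues of size at least $cn^{-1-2\nu/q}$. At least $n$ such eigenvalues remain after conditioning on $\mathbf y$.

Project the error of any predictor on the corresponding eigenfunctions. A centered Gaussian vector is at least as likely to lie in a centered ball as any translate of it (Anderson, 1955). So the squared error is stochastically larger than $cn^{-1-2\nu/q}\chi_n^2$. Since $\mathrm P(\chi^2_n\le n/2)$ is summable, the error is almost surely at least $cn^{-\nu/q}\asymp h^\nu$ for large $n$.

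*Regime (II).* Proposition 1 gives $|a|^2=\zeta/(\eta\rho)\le C/(nh^q)$. Let $G=G_{u,\theta}$ have positive weight. By (2), and Lemma S2(c) at the scale $h'$,
$$1=\|a\|_G^2\le|a|^2\max_j\sum_iG(x_j,x_i)\le Ch^{-q}(\theta^{-q/2}+h'^q).$$
Since $h'=o(h)$, we have $\theta\le Ch^{-2}$ for large $n$. Hence $M_u(r)\le C(r/h)^sM(h)\le C(r/h)^sh^\kappa$. Applying (S9) at $r=th$ gives
$$C\|f-\hat f\|\ge h^\nu t^{q/2}(ct^\kappa-Ct^s).$$
For a small dyadic constant $t$, the right side is a positive multiple of $h^\nu$. Together with Theorem 1, this proves part 1.

*Step 4: Conclusion.* In both regimes $nh^q\ge1$ and $\eta\le Anh^{\kappa+q}$. Moreover, $nh^{\kappa+q}\le Cn^{-\kappa/q}$ in regime (I), and $nh^{\kappa+q}\le A\eta$ in regime (II). Therefore
$$nh^{\kappa+q}\asymp h^\kappa+\eta\asymp n^{-\kappa/q}+\eta .$$
By (S13), by (S14) with $\beta=1/2$, and because $\hat\tau^2\asymp1/n$,
$$\int\hat\sigma^2\asymp\frac{h^\kappa}n,\qquad\int\check\sigma^2\asymp\frac{h^\kappa(h^\kappa+\eta)}n\asymp h^{2\kappa+q}=h^{2\nu}.$$
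Parts 2 and 3 follow from part 1.

Finally, (S14) and Markov's inequality bound the volume of $\{|f-\hat f|>t\hat\sigma\}$ by $\beta+C_\beta t^{-2}(n^{-\kappa/q}+\eta)$. Let $n\to\infty$ and then $\beta\to0$. $\square$

### S2.6 Proof of Proposition 3

Extend $g\in H^t(\Omega)$ to $\mathbb R^p$ and split it into dyadic frequency bands $g_l$. Then $N_{2^l}(g_l)\le C2^{l(p/2-t)}\|g\|_{H^t}$, so $g$ is $(1,C\|g\|_{H^t})$-regular. Proposition 1 therefore gives $\rho\le C$, $M(r)\le Cr$ for $r\ge h$, and $\|f-\hat f\|\le Ch^{1+p/2}$.

By (2) and (3), $\rho\ge\max_i|y_i|$. This is at least $1/4$ for small $h$ and $f$ near $f_0$, because every cell contains a design point.

Take $\gamma$ as in Section S2.2. The symmetry of $U$ gives $f_0-T_\epsilon f_0=\epsilon f_0$. Apply (S5) and Lemma S1(b) to $f-f_0$. If $f$ is close enough to $f_0$, then
$$\langle a-\gamma,f\rangle\ge\epsilon\,(\rho-C\|f-f_0\|_{H^t})\ge\epsilon/8 .$$
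On the other hand, (3) and (S4) give
$$\langle a-\gamma,f\rangle\le\sum_G\mu(G)\{1-\langle\gamma,G*a\rangle\}+C(h/\epsilon)^{p/2}h .$$

We claim that $1-\langle\gamma,G*a\rangle\le C\min(1,\epsilon^2\theta)$ whenever $\mu(G)>0$. For $\epsilon^2\theta\ge1$ this follows from (S3). Otherwise, since $\|a\|_G=1$,
$$2\{1-\langle\gamma,G*a\rangle\}=\|a-\gamma\|_G^2+1-\|\gamma\|_G^2 .$$
Applying (S5) and Lemma S1(c) to $g=G*(a-\gamma)$ gives $\|a-\gamma\|_G\le C\epsilon\sqrt\theta$.

To bound the other term, put $\Psi(\theta')=\int\Phi_{\theta'}|\tilde a_u|^2$. We have $|\chi_u(\epsilon\omega)|^2\ge1-C\epsilon^2|\omega|^2$, so Lemma S1(a) gives
$$\|\gamma\|_G^2\ge\Psi\big((1-\epsilon)^2\theta\big)-C\epsilon^2\theta .$$
The same lemma gives $|\Psi''(\theta')|\le C/\theta'^2$ for $\theta'\ge\theta_0/4$. By (2), $\theta$ maximizes $\Psi$ on $[\theta_0,\infty)$, so $\Psi(\theta)=1$ and $\Psi'(\theta)\le0$. Taylor's theorem yields $\Psi((1-\epsilon)^2\theta)\ge1-C\epsilon^2$, which proves the claim.

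Thus $\epsilon/8\le CM(\epsilon)+C(h/\epsilon)^{p/2}h$. It follows that $M(\epsilon)\ge c\epsilon$ for $\Lambda h\le\epsilon\le1/2$, with $\Lambda$ a large constant. As in Section S2.3, this gives (S10) with $\kappa=1$. Steps 3 and 4 of that section then give the stated spectrum.

If $\nu>p/2+1$, choose $t\in(p/2+1,\nu)$. The paths of (4) lie in $H^t(\Omega)$. The support of their law contains the reproducing kernel Hilbert space $H^{\nu+p/2}(\Omega)$, which contains $f_0$. So the neighborhood above has positive probability. On it, $\hat S_u$ decays with exponent $p+1<\nu+p/2$. $\square$

### S2.7 Proof of Theorem 3

Take $s=\lceil\kappa\rceil+1$ in the definition of $M_u$, so that $q/2+s\le m$. In Definition 2, allow any $\kappa>0$ and replace $\min(1,2^lr)$ by $\min(1,2^lr)^s$.

Integrals in $\omega$ become sums over $2\pi\mathbb Z^u$. The kernel spectra are comparable to $\Phi_\theta(\omega)$, uniformly for $\theta\ge\theta_0$. Lemmas S1 and S2 hold with the same proofs, and no extension operator is needed. The bound $N_{2^l}(f_{u,l})\le C2^{-l\kappa}$ of Section S2.3 gives regularity in the new sense, since $\kappa<s$.

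In Step 2 of Section S2.2, let $T_\epsilon$ be the projection on the frequencies with $\max_j|\omega_j|\le1/\epsilon$. Then (S3) improves to $\|\gamma\|_G\le1$, and (S4) is unchanged. Also
$$\|g-T_\epsilon g\|_{H^k}\le C\min\big(\|g\|_{H^k},\ \epsilon^s\|g\|_{H^{k+s}}\big),$$
so (S5) holds with $\min(1,\epsilon R)^s$. The term $\epsilon\rho$ disappears from Step 3. Every remaining step of Sections S2.2, S2.3 and S2.5, apart from the proof of part 2 of Theorem 1, needs only $0<\kappa\le s-1$ and $m\ge q/2+s$.

Two eigenvalue bounds in Section S2.5 need periodic versions. For the covariance operator, use the Fourier basis in place of the sine functions.

For separated points, repeat the configuration and its coefficients in $N^q$ periods of $\mathbb R^q$. Apply the Euclidean bound, divide by $N^q$, and let $N\to\infty$. The limit is the quadratic form of the periodized kernel. Its normalizing factor $\sum_{j\in\mathbb Z^q}e^{-\theta|j|^2}$ is bounded for $\theta\ge\theta_0$, so the bound carries over. $\square$
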